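\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts}
\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\EE{{\cal E}}
\def\dd{{\rm d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On frequency estimation for ergodic diffusions in exponentially wide bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic signal enters the drift of an ergodic diffusion observed on
$[0,T]$, and its frequency is only known to lie in a band of width $e^{RT}$.
We find the exact threshold $R_0$ below which the limit laws known for a fixed
band (rate $T^{3/2}$ for smooth signals, $T^2$ for discontinuous ones) can be
obtained uniformly over the band, and above which no estimator is uniformly
consistent. For bands with a sufficiently high lower edge we also find the
exact threshold $R_p$ for the convergence of moments of order $p$. It depends
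on the spectrum of a Schr\"odinger operator and on the harmonics of the signal.
Signals with cusps are covered too, and no uniform law of large numbers is assumed.
\end{abstract}

\section{Introduction}

Suppose that a periodic signal of known shape is received in white noise,
\begin{equation}\label{wn}
\dd X_t=S(\vartheta t)\,\dd t+\sigma\,\dd W_t,\qquad 0\le t\le T,
\end{equation}
and that its frequency $\vartheta\in[\alpha,\beta]$ is unknown. One wants to know how accurately
$\vartheta$ can be estimated, and how wide the band can be before this accuracy is lost.

For a sinusoid of amplitude $A$ both answers are classical. Ibragimov and
Khasminskii \cite{IH} showed that the maximum likelihood estimator (MLE)
converges at the rate $T^{3/2}$. They also showed that for $\beta=e^{RT}$ uniformly
consistent estimation is possible if $R<R_0$ and impossible if $R>R_0$, where
\begin{equation}\label{ih}
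R_0=\frac{A^2}{4\sigma^2}.
\end{equation}
In communication theory (see \cite[Chapter 8]{WJ} and Merhav \cite{Me}) the
probability of a gross, or \emph{anomalous}, error among $e^{RT}$ orthogonal
signals is known to have the exponent
\begin{equation}\label{wj}
e(R_0,R)=\begin{cases}R_0/2-R,& R\le R_0/4,\\
(\sqrt{R_0}-\sqrt R)^2,& R_0/4\le R\le R_0,\\ 0,&R\ge R_0.\end{cases}
\end{equation}
Anomalies therefore dominate the mean square error once $R>R_0/6$.

H\"opfner and Kutoyants \cite{HK1,HK2} replaced \eqref{wn} by the ergodic diffusion
\begin{equation}\label{sde}
\dd X_t=[S(\vartheta t)+b(X_t)]\,\dd t+\sigma(X_t)\,\dd W_t,\qquad X_0=x_0,\quad 0\le t\le T.
\end{equation}
For a \emph{fixed} band, and assuming a uniform law of large numbers, Theorems 1 and 2
of \cite{HK2} give the limit laws and the convergence of moments of the MLE and of
the Bayesian estimator (BE), together with the efficiency of the latter. In particular,
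$$
\Ex_\vartheta(\hat\vartheta_T-\vartheta)^2\sim\frac{c}{T^3}\quad(\text{smooth }S),\qquad
\Ex_\vartheta(\hat\vartheta_T-\vartheta)^2\sim\frac{c}{T^4}\quad(S\text{ with a jump}).
$$
Holbach \cite{Ho1,Ho2} later proved local asymptotic normality jointly for the
period and a shape parameter. In white noise, smooth signals of unknown shape were
treated by Golubev \cite{Go}, Castillo \cite{Ca} and Serra \cite{Se}.
Likelihood ratios driven by fractional Brownian motion are known from cusp location
problems \cite{CDK,DKKN}. We know of no result on growing bands for
\eqref{sde} with nonconstant $\sigma$.

Here we extend both theorems of \cite{HK2} to exponentially wide bands and show how far
such an extension can go. The limit laws can be obtained up to the threshold
$$
R_0=\frac12\int_0^1S(y)^2\,\dd y\int\frac{\mu(\dd x)}{\sigma(x)^2},
$$
and beyond it even consistency is impossible (Theorem \ref{T1}). In this formula $S$ is centred and $\mu$
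is the invariant law of the unforced diffusion. Moments of order $p$ have a smaller threshold $R_p$,
beyond which the maximal risk of every estimator grows exponentially (Theorem \ref{T2}).

The value $R_p$ cannot be found by substituting the new $R_0$ in \eqref{wj}.
The information $\int_0^T\sigma(X_t)^{-2}\dd t$ is now random, its law depends
on the signal, and its large deviations occur on the same scale as the anomalies.
Moreover, a general signal is correlated with its copies at rationally
related frequencies, and this produces a second kind of anomaly.

\section{Main results}

The band is $\Theta_T=[\alpha,\beta_T]$, where $\alpha>0$ is fixed,
$\beta_T-\alpha$ is bounded away from zero, and
$$
T^{-1}\ln\beta_T\longrightarrow R\in[0,\infty).
$$
A fixed band corresponds to $R=0$. The initial value $x_0$ is nonrandom. We
move the mean of $S$ into $b$, so that $\int_0^1S(y)\,\dd y=0$. Two
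conditions are assumed throughout.

\medskip
{\bf A.} {\it The functions $b$ and $\sigma$ are Lipschitz,
$0<\inf\sigma\le\sup\sigma<\infty$, and
$\limsup_{|x|\to\infty}b(x)\,{\rm sgn}(x)<0$.}

\medskip
{\bf B.} {\it The function $S$ is bounded, measurable and $1$-periodic. There are
$H\in(0,1]$ and a finite measure $\nu\ne0$ on the circle $\mathbb R/\mathbb Z$ such that}
$$
|h|^{-2H}\,[S(y+h)-S(y)]^2\,\dd y\longrightarrow\nu(\dd y)\quad\text{\it weakly as }h\to0 .
$$

For nonconstant $S$, conditions A1--A3 of \cite{HK2} imply {\bf A}. Condition {\bf B} holds in the following cases.
\begin{itemize}
\item $S$ is nonconstant and absolutely continuous with $S'\in L^2$. Then $H=1$ and $\nu=S'^2\,\dd y$.
\item $S$ has bounded variation and at least one jump. Then $H=1/2$ and $\nu=\sum r_j^2\delta_{\tau_j}$,
where $r_j$ is the jump at $\tau_j$. (Write the square as a double integral against $\dd S$ and use Fubini's theorem.)
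\item $S(y)=|y-\tau|^\kappa+{\rm const}$ near $\tau$, with $0<\kappa<1/2$, and $S$ is $C^1$ elsewhere.
Then $H=\kappa+1/2$ and $\nu$ is a multiple of $\delta_\tau$. (Substitute $y=\tau+hx$.)
\end{itemize}
The first two cases contain the smooth and the piecewise smooth signals of \cite{HK2}.

Put $g=\sigma^{-2}$, $g_*=\inf g$, $v=\int_0^1S^2\dd y$, $S_\theta(t)=S(\theta t)$ and
$$
\langle a\rangle=\int_0^Ta(t)\,g(X_t)\,\dd t .
$$
Let $\mu$ be the probability with density proportional to
$g(x)\exp\{2\int_0^xbg\}$, and write $\mu(h)=\int h\,\dd\mu$. For a bounded
function $k$, let $\Pb^k$ be the law of \eqref{sde} with $k(t)$ in place of
$S(\vartheta t)$. Then
\begin{equation}\label{lik}
{\cal L}(k)=\frac{\dd\Pb^k}{\dd\Pb^0}=\exp\Big\{\int_0^Tk(t)g(X_t)[\dd X_t-b(X_t)\dd t]-\frac12\langle k^2\rangle\Big\}.
\end{equation}
We write $\Pb_\theta=\Pb^{S_\theta}$ and $L(\theta)={\cal L}(S_\theta)$. We also put
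$\|k\|_*=\sup_{s,t}|\int_s^tk|$, so that $\|S_\theta\|_*\le\sup|S|/\theta$.
The letters $c,C$ denote positive constants which depend neither on $T$ nor on the frequencies.

The MLE $\hat\vartheta_T$ maximizes $L(\theta)$ over $\Theta_T$, and the
\emph{weighted} MLE $\hat\vartheta^\circ_T$ maximizes $L(\theta)/\theta$. Let
$w>0$ be a prior density on $[\alpha,\infty)$, possibly improper, with $\ln w$
uniformly continuous. The BE is
$$
\tilde\vartheta_T=\frac{\int_{\cal W}\theta\,w(\theta)L(\theta)\,\dd\theta}{\int_{\cal W}w(\theta)L(\theta)\,\dd\theta},
\qquad{\cal W}=\{\theta\in\Theta_T:|\theta-\hat\vartheta_T|\le\sqrt T\},
$$
and $\tilde\vartheta_T^\circ$ is defined likewise from $\hat\vartheta_T^\circ$.
For a fixed band and large $T$ we have ${\cal W}=\Theta_T$, so this is the ordinary BE
for an arbitrary positive continuous prior.

The normalization is $\psi_T=\psi_T(\vartheta)=\gamma(\vartheta)^{1/H}\,T^{1+1/(2H)}$, where
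$$
\gamma(\vartheta)^2=\frac1{2H+1}\int g_\vartheta(y)\,\nu(\dd y),\qquad
g_\vartheta(y)=\lim_{n\to\infty}\Ex_\vartheta\, g\big(X_{(y+n)/\vartheta}\big).
$$
By Lemma \ref{Lerg} the limit exists and $\gamma$ is continuous. Clearly $\gamma$ is bounded away from $0$ and $\infty$.
Let $W^H$ be a two-sided fractional Brownian motion and
$$
Z(u)=\exp\Big\{W^H(u)-\frac{|u|^{2H}}2\Big\},\qquad \hat u=\arg\max_uZ(u),\qquad
\tilde u=\frac{\int uZ(u)\,\dd u}{\int Z(u)\,\dd u}.
$$
For $H=1$ the variables $\hat u$ and $\tilde u$ coincide and are standard normal.
Finally, let $\mathbb K_T=[\alpha+T^{-1},\beta_T-T^{-1}]$. A convergence is
\emph{uniform on $\mathbb K_T$} if it holds along every sequence
$\vartheta=\vartheta_T\in\mathbb K_T$.

\subsection{Limit distributions}

\begin{theorem}\label{T1}
Let {\bf A} and {\bf B} hold, let $\alpha>0$ be arbitrary, and put $R_0=v\mu(g)/2$.
\begin{itemize}
\item[(a)] If $R<R_0$, then $\hat\vartheta_T^\circ$ and $\tilde\vartheta_T^\circ$ are
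consistent uniformly on $\Theta_T$, and uniformly on $\mathbb K_T$
$$
\psi_T\,(\hat\vartheta^\circ_T-\vartheta)\Longrightarrow\hat u,\qquad
\psi_T\,(\tilde\vartheta^\circ_T-\vartheta)\Longrightarrow\tilde u .
$$
\item[(b)] If $R>R_0$ and $0\le r<R-R_0$, then every estimator $\bar\vartheta_T$ satisfies
$$
\inf_{\vartheta\in\Theta_T}\Pb_\vartheta\big\{|\bar\vartheta_T-\vartheta|\le e^{rT}\big\}\longrightarrow0 .
$$
\end{itemize}
\end{theorem}

{\bf Proof.} We use Lemmas \ref{Ldist}--\ref{Lfk}, which are proved independently in Section 3.
The local part follows the scheme of \cite{IH}. Under $\Pb_\vartheta$,
\begin{equation}\label{ll}
\ln\frac{L(\theta)}{L(\vartheta)}=\xi(\theta)-\xi(\vartheta)-\frac12\langle(S_\theta-S_\vartheta)^2\rangle,
\qquad\xi(\theta)=\int_0^T\frac{S_\theta(t)}{\sigma(X_t)}\,\dd W_t .
\end{equation}
Put $d(\theta,\theta')^2=\int_0^T(S_\theta-S_{\theta'})^2\dd t$. The exponential
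inequality for martingales gives
\begin{equation}\label{sg}
\Pb_\vartheta\{|\xi(\theta)-\xi(\theta')|>x\}\le2\exp\{-cx^2/d(\theta,\theta')^2\}.
\end{equation}
By Lemma \ref{Ldist} and Dudley's entropy bound for sub-Gaussian processes
\cite[Section 2.2]{VW}, $\xi$ has a continuous version, and for every
interval $I\subset[\alpha,\infty)$
\begin{equation}\label{osc}
\Pb_\vartheta\Big\{\sup_{\theta,\theta'\in I}|\xi(\theta)-\xi(\theta')|>x\Big\}
\le2\exp\Big\{-\frac{cx^2}{T\,(T|I|)^{2H}}\Big\}.
\end{equation}
In particular, the estimators exist. Set $\theta_u=\vartheta+u/\psi_T$ and
$$
Z_T(u)=\frac{L(\theta_u)}{L(\vartheta)},\qquad
u\in\mathbb U_T=\{u:\theta_u\in\Theta_T,\ |\theta_u-\vartheta|\le2\sqrt T\}.
$$

\begin{lemma}\label{Lconv}
For every $r>0$, $Z_T\Rightarrow Z$ in ${\cal C}[-r,r]$ uniformly on $\mathbb K_T$.
\end{lemma}

{\bf Proof.} We first show that, in probability,
\begin{equation}\label{qv}
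\langle(S_{\theta_u}-S_{\theta_{u'}})^2\rangle\longrightarrow|u-u'|^{2H}.
\end{equation}
Let $u\neq u'$, fix $n$, put $t_i=iT/n$, and replace $S_\theta$ by the function $S_\theta^{(n)}$
of \eqref{freeze}. This changes the square root of the left side of \eqref{qv}
by at most $Cn^{-H}$. The new integrand vanishes on $[0,t_1)$. On
$[t_i,t_{i+1})$ with $i\ge1$,
$$
\big(S^{(n)}_{\theta_u}-S^{(n)}_{\theta_{u'}}\big)^2(t)=|h|^{2H}f_T(\vartheta t),\qquad h=(u-u')t_i/\psi_T\to0 .
$$
Here $f_T$ is the density in {\bf B} translated by $u't_i/\psi_T\to0$, so
$f_T(y)\,\dd y\to\nu$ weakly.

The integrals of $f_T(\vartheta t)$ over time intervals of length one are bounded. Hence, by Lemma \ref{Lerg}(a,b),
$$
\frac nT\int_{t_i}^{t_{i+1}}f_T(\vartheta t)g(X_t)\,\dd t
$$
has variance $O(1/T)$ and mean $\int_0^1f_Tg_\vartheta\,\dd y+O(1/T)$. The
functions $g_\vartheta$ are bounded and equicontinuous, so this mean equals
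$(2H+1)\gamma(\vartheta)^2+o(1)$. Summing over $i$ we get the limit
$|u-u'|^{2H}(2H+1)n^{-1}\sum_{i<n}(i/n)^{2H}$. Letting $n\to\infty$ proves \eqref{qv}.

By polarization, the brackets of the integrals $\xi(\theta_u)-\xi(\vartheta)$
converge to the covariances of $W^H$. The central limit theorem for stochastic integrals
then gives the convergence of finite dimensional distributions. The stochastic part of
\eqref{ll} is tight by \eqref{sg}. The remaining part is
H\"older on $[-r,r]$, with a bounded nonrandom constant, by Lemma \ref{Ldist}.
This proves the lemma.

\medskip
In the next lemma $(\hat\theta,\tilde\theta)$ is either
$(\hat\vartheta_T,\tilde\vartheta_T)$ or $(\hat\vartheta^\circ_T,\tilde\vartheta^\circ_T)$. The \emph{anomaly} is the event
$$
{\cal A}=\{|\hat\theta-\vartheta|>\sqrt T/2\}.
$$

\begin{lemma}\label{Lloc}
For large $T$, each moment of $\psi_T|\hat\theta-\vartheta|{\bf 1}_{{\cal A}^c}$ and of
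$\psi_T|\tilde\theta-\vartheta|{\bf 1}_{{\cal A}^c}$ is bounded uniformly in $T$ and $\vartheta\in\Theta_T$.
If $\sup_\vartheta\Pb_\vartheta({\cal A})\to0$, then
$\psi_T(\hat\theta-\vartheta)\Rightarrow\hat u$ and
$\psi_T(\tilde\theta-\vartheta)\Rightarrow\tilde u$ uniformly on $\mathbb K_T$.
\end{lemma}

{\bf Proof.} Let $\Delta(u)=\min(|u|^{2H},T)$ and $\kappa=2H/(3H+1)$. On
$\mathbb U_T$ we have $|u|\le CT^{1/\kappa}$, so $\Delta(u)\ge c|u|^\kappa$ for $|u|\ge1$.
By \eqref{ll} and Lemma \ref{Ldist}, for some $c_1>0$,
$$
\ln Z_T(u)\le\xi(\theta_u)-\xi(\vartheta)-3c_1\Delta(u).
$$
Apply \eqref{sg} at one point of $\mathbb U_T\cap[j,j+1]$ and \eqref{osc} to
this interval. The probability that
$\xi(\theta_u)-\xi(\vartheta)>c_1\Delta(u)$ somewhere in the interval is then at most $Ce^{-c\Delta(j)}$.

Let $w_T(u)$ be any of $1$, $\vartheta/\theta_u$ and $w(\theta_u)/w(\vartheta)$. Then
$w_T\to1$ locally uniformly, and on $\mathbb U_T$
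$$
|\ln w_T(u)|\le C(1+|\theta_u-\vartheta|)\le C+CT^{-1/2}\Delta(u).
$$
Summation over $j$ yields a random variable $r_T\ge1$ such that
\begin{equation}\label{tail}
w_T(u)Z_T(u)\le e^{-c|u|^\kappa}\ \text{ for }u\in\mathbb U_T,\ |u|\ge r_T,\qquad
\Pb_\vartheta\{r_T>r\}\le Ce^{-cr^\kappa}.
\end{equation}
Since $w_T(0)Z_T(0)=1$, we have $\psi_T|\hat\theta-\vartheta|\le r_T$ on ${\cal A}^c$.
On ${\cal A}^c$ the window ${\cal W}$ lies within $2\sqrt T$ of $\vartheta$ and
contains all points of $\Theta_T$ within $\sqrt T/2$ of $\vartheta$. Let $I\subset\mathbb U_T$
be one of $[0,1]$ and $[-1,0]$. By \eqref{tail} and Jensen's inequality, on ${\cal A}^c$
$$
\psi_T|\tilde\theta-\vartheta|\le r_T+C\Big(\int_IZ_T(u)\,\dd u\Big)^{-1}\le r_T+C\int_IZ_T(u)^{-1}\dd u .
$$
All moments of the last integral are bounded, because $d(\theta_u,\vartheta)\le C$ on $I$.
This proves the first assertion.

The bound \eqref{tail} holds for $Z$ by the same argument, and $Z$ has almost surely
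a unique maximizer \cite[Lemma 2.6]{KP}. So the second assertion follows by
restricting the maximum and the integrals to $[-r,r]$, applying Lemma \ref{Lconv},
and letting $r\to\infty$. This proves the lemma.

\medskip
{\it Reduction to a grid.} Cut $\Theta_T$ into cells of length
$T^{-1-2/H}$ (the last may be shorter). By \eqref{osc}, the oscillation of $\xi$ on a cell exceeds $1/2$
with probability at most $2e^{-cT^3}$. The other terms of $\ln L(\theta)$ and
$\ln(L(\theta)/\theta)$ oscillate on a cell by $O(1/T)$. There are $e^{RT+o(T)}$ cells.
Let ${\cal G}$ be the set of their left endpoints $\theta$ with
$|\theta-\vartheta|\ge\sqrt T/3$. Outside an event of probability at most $e^{-T^2}$, the
anomaly implies that for some $\theta\in{\cal G}$
\begin{equation}\label{grid}
L(\theta)\ge e^{-1}L(\vartheta)\quad(\text{MLE}),\qquad
\frac{L(\theta)}\theta\ge e^{-1}\frac{L(\vartheta)}\vartheta\quad(\text{weighted MLE}).
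\end{equation}

{\it Proof of (a).} By Lemma \ref{Lloc} it suffices to show that
$\Pb_\vartheta({\cal A})\to0$ along any sequence $\vartheta=\vartheta_T\in\Theta_T$ which either is
bounded or tends to infinity. We have $\ln L(\vartheta)=\xi(\vartheta)+\frac12\langle S_\vartheta^2\rangle$, and
$\xi(\vartheta)/T\to0$ in probability. In the first case $\ln\vartheta=O(1)$ and
$\langle S_\vartheta^2\rangle\ge g_*v(T-1/\alpha)$. In the second case $\ln\vartheta\le RT+o(T)$, and Lemma \ref{Lerg}(c) gives
\begin{equation}\label{lln}
T^{-1}\ln L(\vartheta)\longrightarrow R_0\quad\text{in }\Pb_\vartheta\text{-probability}.
\end{equation}
So in both cases there is $\eta>0$ such that
$L(\vartheta)/\vartheta\ge e^{3\eta T+1}$ with probability tending to one.

Apply Lemma \ref{Lorth} with this $\eta$. The weight now plays the role of a code length, as in \cite{BC}.
By \eqref{lik}, $\Ex_\vartheta[L(\theta)e^{-\langle S_\theta S_\vartheta\rangle}]=1$. Hence, if $\theta$ is not resonant with $\vartheta$,
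$$
\Pb_\vartheta\{G_T,\ L(\theta)/\theta\ge e^{3\eta T}\}\le\theta^{-1}e^{-2\eta T}.
$$
The sum $\sum_{\cal G}\theta^{-1}$ grows only polynomially in $T$.

The number of resonant $\theta\in{\cal G}$ is also polynomial in $T$, and for them
$\vartheta/\theta\le C$. For each of them \eqref{grid} has probability at most
$$
C\,\Ex_\vartheta\big(L(\theta)/L(\vartheta)\big)^{1/2}\le Ce^{-g_*d(\theta,\vartheta)^2/8}\le Ce^{-cT}
$$
by Lemma \ref{Ldist}. Thus $\Pb_\vartheta({\cal A})\to0$.

\medskip
{\it Proof of (b).} Take $M=e^{(R-r)T+o(T)}$ points $\theta_j\in[\beta_T/2,\beta_T]$
with spacing $3e^{rT}$. The events $A_j=\{|\bar\vartheta_T-\theta_j|\le e^{rT}\}$ are
disjoint, so $\Pb^0(A_j)\le1/M$ for some $j$. For $0<\eta<R-r-R_0$, \eqref{lln} gives
$$
\Pb_{\theta_j}(A_j)\le\Pb_{\theta_j}\{L(\theta_j)>e^{(R_0+\eta)T}\}+e^{(R_0+\eta)T}/M\longrightarrow0 .
$$
Theorem \ref{T1} is proved.

\subsection{Moments and efficiency}

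Let $I_T\subset\mathbb K_T$ be intervals of a fixed positive length, placed anywhere in the band.
Every estimator satisfies
\begin{equation}\label{eff}
\liminf_{T\to\infty}\sup_{\vartheta\in I_T}\psi_T(\vartheta)^2\,\Ex_\vartheta(\bar\vartheta_T-\vartheta)^2\ge\Ex\tilde u^2 .
\end{equation}
This follows by the Bayesian argument of \cite{IH,HK2}. The supremum is at least
$\int_{I_T}\Ex_\vartheta(\bar\vartheta_T-\vartheta)^2\dd\vartheta\big/\int_{I_T}\psi_T^{-2}\dd\vartheta$.
This ratio is minimized by the posterior mean for the uniform prior on $I_T$. For that estimator it tends to
$\Ex\tilde u^2$, because Lemmas \ref{Lconv} and \ref{Lloc} apply unchanged with $I_T$ in place of
$\Theta_T$, and ${\cal A}$ is then empty. We call an estimator \emph{efficient on the band} if
the supremum in \eqref{eff} tends to $\Ex\tilde u^2$ for all such $I_T$. Since $\gamma$ is
continuous, for a fixed band this implies efficiency in the sense of \cite{HK2}.

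For $a\ge0$ let
\begin{equation}\label{Lam}
\Lambda(a)=\inf\Big\{\int\Big(\frac{\sigma^2}2\phi'^2+\frac a{\sigma^2}\phi^2\Big)\dd\mu:\ \phi\in C_c^\infty(\mathbb R),\ \mu(\phi^2)=1\Big\}.
\end{equation}
This is the bottom of the spectrum of $-\frac12\sigma^2\partial_x^2-b\,\partial_x+a\sigma^{-2}$ in $L^2(\mu)$.
The function $\Lambda$ is Lipschitz and $g_*a\le\Lambda(a)\le\mu(g)a$. For integers $m,n\ge1$ put
$\Gamma_{mn}(x)=\int_0^1S(my+x)S(ny)\,\dd y$. Define
\begin{align*}
\EE_1(R)&=\max_{0\le\rho\le1}\Big\{\Lambda\Big(\frac{\rho v}{2(1+\rho)}\Big)-\rho R\Big\},\\
\EE_2&=\inf_{m\ne n}\ \inf_{z\in\mathbb R}\int_0^1\Lambda\Big(\frac{v-\Gamma_{mn}(zy)}4\Big)\dd y,
\end{align*}
and $\EE(R)=\min\{\EE_1(R),\EE_2\}$. The first exponent describes peaks of the likelihood created by the noise, and
the second describes confusion between rationally related frequencies. By \eqref{gap} below, $\EE_2>0$. For $p>0$ put
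\begin{equation}\label{Rp}
R_p=\min\Big\{\frac{\EE_2}p,\ \max_{0\le\rho\le1}\frac1{p+\rho}\,\Lambda\Big(\frac{\rho v}{2(1+\rho)}\Big)\Big\}.
\end{equation}
Then $pR-\EE(R)$ has the sign of $R-R_p$. Let $\EE_1^*$, $\EE^*$ and $R_p^*$ be defined in the same way,
with $g_*a$ in place of $\Lambda(a)$ in the two maxima over $\rho$. We have $0<R_p^*\le R_p<R_0$.

\begin{theorem}\label{T2}
Let {\bf A} and {\bf B} hold and let $p>0$.
\begin{itemize}
\item[(a)] If $R<R_p$, there is $\alpha_0$ such that for every $\alpha\ge\alpha_0$ the MLE and the BE
are consistent uniformly on $\Theta_T$, and uniformly on $\mathbb K_T$
\begin{gather*}
\psi_T\,(\hat\vartheta_T-\vartheta)\Longrightarrow\hat u,\qquad\psi_T\,(\tilde\vartheta_T-\vartheta)\Longrightarrow\tilde u,\\
\psi_T^p\,\Ex_\vartheta|\hat\vartheta_T-\vartheta|^p\longrightarrow\Ex|\hat u|^p,\qquad
\psi_T^p\,\Ex_\vartheta|\tilde\vartheta_T-\vartheta|^p\longrightarrow\Ex|\tilde u|^p .
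\end{gather*}
For $p=2$ the BE is thus efficient on the band, and so is the MLE if $H=1$.
\item[(b)] If $R<R_p^*$, these conclusions hold for every $\alpha>0$.
\item[(c)] If $R>R_p$, then for every $\alpha>0$ and every estimator $\bar\vartheta_T$
\begin{equation}\label{low}
\liminf_{T\to\infty}\frac1T\ln\sup_{\vartheta\in\Theta_T}\Ex_\vartheta|\bar\vartheta_T-\vartheta|^p\ge pR-\EE(R),
\end{equation}
and the right side is positive. This exponent is exact:
$$
\lim_{\alpha\to\infty}\limsup_{T\to\infty}\frac1T\ln\sup_{\vartheta\in\Theta_T}\Ex_\vartheta|\hat\vartheta_T-\vartheta|^p=pR-\EE(R).
$$
\end{itemize}
\end{theorem}

Theorems 1 and 2 of \cite{HK2} correspond to (b) with constant $\beta_T$ and with $H=1$ or $H=1/2$.
Their condition A4 is not needed.

\medskip
{\bf Proof.} We first bound the probability of the anomaly.

\begin{lemma}\label{Lup}
For the MLE put
$\chi(\alpha)=\limsup_{T\to\infty}T^{-1}\ln\sup_{\vartheta\in\Theta_T}\Pb_\vartheta({\cal A})$.
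For every $\varepsilon>0$ we have $\chi(\alpha)\le-\EE(R)+\varepsilon$ for all sufficiently large $\alpha$.
For every $\alpha>0$ we have $\chi(\alpha)\le-\EE^*(R)$.
\end{lemma}

{\bf Proof.} Fix $\eta>0$ and apply Lemma \ref{Lorth} with $K>\max(\EE_2,\sup|S|)$. It remains to estimate
the probability that $G_T$ occurs and that \eqref{grid} holds for some $\theta\in{\cal G}$.

{\it Resonant points.} Let $|n\theta-m\vartheta|<N$ with $1\le m,n\le J$. Then
$\vartheta=n\omega$ and $\theta=m\omega+\zeta$ with $|\zeta|<N$. As
$|\theta-\vartheta|\ge\sqrt T/3$, for large $T$ we have $m\ne n$ and $\omega\ge c\sqrt T$.
Put $k=(S_\theta+S_\vartheta)/2$, so that $\|k\|_*\le C/\sqrt T$. By \eqref{lik}, Lemma \ref{Lorth}(b) and Lemma \ref{Lfk},
\begin{align*}
\Ex_\vartheta\big[{\bf 1}_{G_T}(L(\theta)/L(\vartheta))^{1/2}\big]
&=\Ex^k\big[{\bf 1}_{G_T}e^{-\langle(S_\theta-S_\vartheta)^2\rangle/8}\big]\\
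&\le e^{\eta T}\,\Ex^ke^{-\langle v-\Gamma_{mn}(\zeta\,\cdot)\rangle/4}\le e^{-(\EE_2-2\eta)T}.
\end{align*}
There are polynomially many resonant points. By Markov's inequality they contribute at most $e^{-(\EE_2-3\eta)T}$.

{\it Nonresonant points.} We adapt Gallager's bound \cite{Ga} in a way that does not need independent competitors.
Let $\rho\in[0,1]$, $\lambda=1/(1+\rho)$ and $M=e^{(R+\eta)T}\ge|{\cal G}|$.
For the first assertion take $\alpha\ge(J+1)N$ and $Q=v\langle1\rangle/2$. For the second take
$Q=vg_*T/2$. In both cases, on $G_T$ and for large $T$,
\begin{equation}\label{Q}
\tfrac12\langle S_\theta^2\rangle\ge Q-\eta T\qquad\text{for all }\theta\in\Theta_T .
\end{equation}
Put $\Xi=ML(\vartheta)^{-\lambda}e^{-\lambda(1-\lambda)Q}$. Considering the cases $\Xi\ge1$ and $\Xi<1$ separately,
we see that the indicator of the event that \eqref{grid} holds for some nonresonant $\theta\in{\cal G}$ is at most
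\begin{equation}\label{gal}
\Xi^\rho+e\,\Xi^{\rho-1}\sum_{\theta\text{ nonresonant}}\big(L(\theta)/L(\vartheta)\big)^\lambda .
\end{equation}
Formula \eqref{lik} gives
\begin{align*}
L(\vartheta)^\lambda&={\cal L}(\lambda S_\vartheta)\,e^{-\lambda(1-\lambda)\langle S_\vartheta^2\rangle/2},\\
\big(L(\vartheta)L(\theta)\big)^\lambda&={\cal L}(\lambda S_\vartheta+\lambda S_\theta)\,
e^{\lambda^2\langle S_\vartheta S_\theta\rangle-\lambda(1-\lambda)\langle S_\vartheta^2+S_\theta^2\rangle/2}.
\end{align*}
Since $1-\lambda\rho=\lambda$, it follows from \eqref{Q} and Lemma \ref{Lorth}(a) that on $G_T$
\begin{align*}
L(\vartheta)\,\Xi^\rho&\le M^\rho\,{\cal L}(\lambda S_\vartheta)\,e^{-(1-\lambda)Q+\eta T},\\
L(\vartheta)\,\Xi^{\rho-1}\big(L(\theta)/L(\vartheta)\big)^\lambda&\le
M^{\rho-1}{\cal L}(\lambda S_\vartheta+\lambda S_\theta)\,e^{-(1-\lambda)Q+\eta T}.
\end{align*}
Integrate these inequalities against $\Pb^0$. The $\Pb_\vartheta$-expectation of \eqref{gal} over $G_T$ is then at most
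$$
4M^\rho e^{\eta T}\sup_k\Ex^k\exp\Big\{-\frac\rho{1+\rho}\,Q\Big\},
$$
where the supremum is over bounded $k$ with $\|k\|_*\le2\sup|S|/\alpha$. Choose the best $\rho$. In the first case Lemma \ref{Lfk}
bounds this by $4e^{-(\EE_1(R)-3\eta)T}$ when $\alpha$ is large. In the second case $Q$ is nonrandom
and the bound is $4e^{-(\EE_1^*(R)-2\eta)T}$. As $\eta$ is arbitrary, the lemma is proved.

\medskip
For both the MLE and the BE, the event ${\cal A}$ contributes at most
$\beta_T^p\,\Pb_\vartheta({\cal A})$ to the $p$-th moment of the error, while $\psi_T$ grows polynomially.
Lemmas \ref{Lloc} and \ref{Lup} therefore give (a), (b) and the upper bound for the MLE in (c).
The next lemma completes the proof.

\begin{lemma}\label{Llow}
Inequality \eqref{low} holds for all $R>0$ and $\alpha>0$.
\end{lemma}

{\bf Proof.} We combine the change of drift of Donsker and Varadhan \cite{DV} with a change of the
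transmitted signal, as in sphere packing bounds \cite{Har}. Fix $\varepsilon>0$.

{\it Step 1: change of measure.} Let ${\cal F}$ be the convex set of smooth $f>0$ such that $\mu(f)=1$
and $f'$ has compact support. For $f\in{\cal F}$ put
$$
b_f=b+\frac{\sigma^2f'}{2f},\qquad I(f)=\frac18\int\frac{\sigma^2f'^2}f\,\dd\mu .
$$
The drift $b_f$ satisfies {\bf A}, equals $b$ outside a compact set, and has the invariant law $f\,\dd\mu$.
The functional $I$ is convex. Taking $f=(\phi^2+\delta)/(1+\delta)$, with $\phi$ as in \eqref{Lam} and $\delta\to0$, we get
\begin{equation}\label{dv}
\inf_{f\in{\cal F}}\{I(f)+a\mu(fg)\}\le\Lambda(a).
\end{equation}
Suppose that, on a time interval $B$ of length proportional to $T$, a law $\tilde\Pb$ has the drift
$b_f(x)+k(t)$, where $|k|\le C$ and $\|k\|_*\to0$. Let $\theta\to\infty$. The contribution of $B$ to
$\ln(\dd\tilde\Pb/\dd\Pb_\theta)$ is $\int_Bu\,\dd W+\frac12\int_Bu^2\dd t$, where
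$u=\sigma f'/(2f)+(k-S_\theta)/\sigma$ is bounded and $W$ is a $\tilde\Pb$-Wiener process.
By Lemma \ref{Lerg}(c) for $b_f$, in $\tilde\Pb$-probability this equals
\begin{equation}\label{kl}
|B|\,I(f)+\frac12\int_B(k-S_\theta)^2g(X_t)\,\dd t+o(T).
\end{equation}
The cross term is $o(T)$ because $\|k-S_\theta\|_*$ is bounded. Below, $f$ changes only a fixed
number of times, so \eqref{lyap} supplies the moment bound needed at the start of $B$.

We shall also use the following fact. If $\tilde\Pb(A)\ge1/2$, and if both $\dd\Pb_\theta/\dd\tilde\Pb$ and
$\dd\Pb_{\theta'}/\dd\tilde\Pb$ are at least $e^{-xT}$ on $A$, then
\begin{equation}\label{two}
\Ex_\theta\big[|\bar\vartheta_T-\theta|^p{\bf 1}_A\big]+\Ex_{\theta'}\big[|\bar\vartheta_T-\theta'|^p{\bf 1}_A\big]
\ge\frac12\Big(\frac{|\theta-\theta'|}2\Big)^pe^{-xT}.
\end{equation}

{\it Step 2: the exponent $\EE_2$.} Choose $m\ne n$ and $z$ such that the continuous function
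$a(y)=(v-\Gamma_{mn}(zy))/4$ satisfies $\int_0^1\Lambda(a(y))\,\dd y<\EE_2+\varepsilon$.
Divide $[0,1]$ into $l$ equal parts, and let $a_i$ be the mean of $a$ on the $i$-th part. For large $l$,
\eqref{dv} gives $f_1,\dots,f_l\in{\cal F}$ with
$$
\frac1l\sum_i\{I(f_i)+a_i\mu(f_ig)\}<\EE_2+\varepsilon .
$$
Put $\omega=\beta_T/(m+n)$, $\theta=m\omega+z/T$ and $\theta'=n\omega$. Both frequencies lie in $\Theta_T$ for large $T$.
Let $\tilde\Pb$ have the drift $b_{f_i}+(S_\theta+S_{\theta'})/2$ on the $i$-th of $l$ equal parts of $[0,T]$.

The time average of $(S_\theta-S_{\theta'})^2$ over the $i$-th part tends to $8a_i$. This follows from the expansion
\eqref{expand} for a trigonometric polynomial, and by $L^2$ approximation in general. By \eqref{kl} and Lemma \ref{Lerg}(c), both
$T^{-1}\ln(\dd\tilde\Pb/\dd\Pb_\theta)$ and $T^{-1}\ln(\dd\tilde\Pb/\dd\Pb_{\theta'})$ converge to the left side of the last display.
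Since $|\theta-\theta'|\ge c\beta_T$, \eqref{two} shows that the left side of \eqref{low} is at least $pR-\EE_2-\varepsilon$.

{\it Step 3: the exponent $\EE_1$.} Write $q=q(f)=v\mu(fg)/2$. The function
$I(f)+\rho q(f)/(1+\rho)-\rho R$ is convex in $f$, and is concave and continuous in $\rho$ on the compact set $[0,1]$.
By Fan's minimax theorem \cite{Fa}, the infimum over $f$ and the maximum over $\rho$ can be exchanged. Also,
$\max_\rho\{\rho q/(1+\rho)-\rho R\}$ is the function $e(q,R)$ of \eqref{wj}. So by \eqref{dv} there is $f\in{\cal F}$ with
$$
I(f)+e(q,R)<\EE_1(R)+\varepsilon .
$$
Put $r_0=\min(R,q)$, $\lambda=\max(1/2,\sqrt{r_0/q})$ and $x=I(f)+[\lambda^2+(1-\lambda)^2]q$.
In each of the three cases of \eqref{wj}, $I(f)+e(q,R)=x-r_0$. Choose $r\in(0,r_0)$ with
$x-r<\EE_1(R)+\varepsilon$. As $r<\lambda^2q$, we can choose $0<\eta<\min(\varepsilon,\lambda q/3)$ so small that
\begin{equation}\label{eta}
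\frac{(2\lambda q-6\eta)^2}{4q+4\eta}>r .
\end{equation}
Apply Lemma \ref{Lorth} to the drift $b_f$, with this $\eta$ and $K=2\sup|S|$. Let $M=\lceil e^{rT}\rceil$.
The frequencies resonant with a given one form a set of bounded measure, and $r<R$. We can therefore
select, one after another, pairwise nonresonant frequencies
$$
\theta_1,\dots,\theta_M\in[\beta_T/4,\beta_T/2],\qquad\theta_{M+1},\dots,\theta_{2M}\in[3\beta_T/4,\beta_T].
$$
For $i\le M<j$ let $\tilde\Pb_{ij}$ have the drift $b_f+\lambda(S_{\theta_i}+S_{\theta_j})$. Define
$$
Y_l=\int_0^TS_{\theta_l}(t)g(X_t)[\dd X_t-b_f(X_t)\dd t],\qquad l\le2M .
$$
Let $A_{ij}$ be the event that $Y_l\ge(2\lambda q-4\eta)T$ holds for $l=i,j$ and for no other $l$.
These $M^2$ events are disjoint. We claim that $\tilde\Pb_{ij}(A_{ij})\to1$ uniformly in $i,j$.

By Lemmas \ref{Lerg}(c) and \ref{Lorth}, with $\tilde\Pb_{ij}$-probability tending to one uniformly,
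\begin{equation}\label{typ}
|\langle S_{\theta_l}^2\rangle-2qT|\le2\eta T,\qquad|\langle S_{\theta_l}S_{\theta_{l'}}\rangle|\le\eta T\qquad\text{for all }l\ne l'.
\end{equation}
Under $\tilde\Pb_{ij}$, the variable $Y_l$ is the sum of $\lambda\langle S_{\theta_l}(S_{\theta_i}+S_{\theta_j})\rangle$
and a stochastic integral with bracket $\langle S_{\theta_l}^2\rangle$. On the event \eqref{typ} the first term is at least
$(2\lambda q-3\eta)T$ for $l=i,j$, and at most $2\eta T$ for the other $l$. The two integrals with $l=i,j$ are $o(T)$ in probability.
By the exponential inequality and \eqref{eta}, the probability that \eqref{typ} holds and one of the other
integrals reaches $(2\lambda q-6\eta)T$ tends to zero. This proves the claim.

By \eqref{kl} and \eqref{typ}, the densities of $\Pb_{\theta_i}$ and $\Pb_{\theta_j}$ with respect to $\tilde\Pb_{ij}$
are at least $e^{-(x+2\eta)T}$, with $\tilde\Pb_{ij}$-probability tending to one uniformly. Apply \eqref{two} to the part of $A_{ij}$
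where this holds, and sum over $i,j$. Since the events are disjoint,
$$
\sum_{l=1}^{2M}\Ex_{\theta_l}|\bar\vartheta_T-\theta_l|^p\ge\frac{M^2}2\Big(\frac{\beta_T}8\Big)^pe^{-(x+2\eta)T}.
$$
Dividing by $2M$, we find that the left side of \eqref{low} is at least
$pR+r-x-2\eta\ge pR-\EE_1(R)-3\varepsilon$. Letting $\varepsilon\to0$ proves Lemma \ref{Llow} and Theorem \ref{T2}.

\section{Auxiliary results}

{\bf Distance between signals.} Let $\|\cdot\|$ be the norm of $L^2[0,1]$. For a $1$-periodic function $f$,
\begin{equation}\label{per}
\Big|\int_0^\tau f(y+\theta t)^2\,\dd t-\tau\|f\|^2\Big|\le\|f\|^2/\theta .
\end{equation}
Let $s_j$ be the Fourier coefficients of $S$, so that $s_0=0$, and let $j_0$ be the least positive index with $s_{j_0}\ne0$.
If $m>n$ and $jm=j'n$, then $j'=\pm j_0$ implies $s_j=0$. By the Cauchy--Schwarz inequality and symmetry, for all $m\ne n$
\begin{equation}\label{gap}
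|\Gamma_{mn}(x)|\le\sum_{jm=j'n}|s_js_{j'}|\le\sqrt{v\,(v-2|s_{j_0}|^2)}<v .
\end{equation}

The next lemma is a version, uniform in the frequency and valid under {\bf B}, of the two estimates quoted in \cite[Section 3]{HK2}.

\begin{lemma}\label{Ldist}
For large $T$ and all $\theta,\vartheta\ge\alpha$, with $z=T|\theta-\vartheta|$,
$$
c\,T\min(1,z^{2H})\le d(\theta,\vartheta)^2\le C\,T\min(1,z^{2H}).
$$
\end{lemma}

{\bf Proof.} By {\bf B}, $\|S(\cdot+h)-S\|$ is at most $C|h|^H$ for all $h$, and at least $c|h|^H$ for $|h|\le z_0$, with some $z_0>0$.
Let $\tau\ge1$, $h=\tau|\theta-\vartheta|$ and $\bar S(y)=h^{-1}\int_0^hS(y+x)\,\dd x$. Then
$\|S-\bar S\|\le Ch^H$ and $\|\bar S'\|\le Ch^{H-1}$. Write the increment of $\bar S$ as
$\int_\vartheta^\theta t\bar S'(y+xt)\,\dd x$. Minkowski's inequality and \eqref{per} give, for all $y$,
\begin{equation}\label{up}
\int_0^\tau[S(y+\theta t)-S(y+\vartheta t)]^2\,\dd t\le C\tau\,(\tau|\theta-\vartheta|)^{2H}.
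\end{equation}
As $S$ is bounded, the upper bound follows.

Let $t_i=iT/n$ with $T\ge n$. Applying \eqref{up} on each $[t_i,t_{i+1})$, we obtain
\begin{equation}\label{freeze}
\begin{gathered}
\int_0^T\big(S_\theta-S_\theta^{(n)}\big)^2\dd t\le Cn^{-2H}Tz^{2H},\\
\text{where }S_\theta^{(n)}(t)=S(\vartheta t+(\theta-\vartheta)t_i)\text{ for }t\in[t_i,t_{i+1}).
\end{gathered}
\end{equation}
If $z\le z_0$ and $T\ge2n/\alpha$, then by \eqref{per}
$$
\int_0^T\big(S_\theta^{(n)}-S_\vartheta\big)^2\dd t\ge\frac T{2n}\sum_{i<n}\|S(\cdot+zi/n)-S\|^2\ge cTz^{2H},
$$
with $c$ independent of $n\ge2$. Fixing a large $n$ gives the lower bound for $z\le z_0$.

Suppose that the lower bound fails for $z\ge z_0$. Then $T^{-1}\int_0^TS_\theta S_\vartheta\,\dd t\to v$ along some sequence with $T\to\infty$ and $z\ge z_0$.
By symmetry we may assume $\vartheta/\theta\to r\in[0,1]$. By \eqref{per}, up to an arbitrarily small error this average is a finite sum
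$$
\sum_{j,j'}s_j\bar s_{j'}\int_0^1e^{2\pi iT(j\theta-j'\vartheta)y}\,\dd y .
$$
The terms with $j\ne rj'$ tend to zero. If $r$ is zero or irrational, nothing remains. If $r\in(0,1)$ is rational,
the remaining terms are bounded by \eqref{gap}. If $r=1$, they are bounded by $v\sup_{x\ge z_0}|\sin(\pi x)/(\pi x)|<v$.
Each case gives a contradiction.

\bigskip
{\bf Uniform ergodicity.} The following lemma replaces condition A4 of \cite{HK2}. Let $b_0>0$ be such that
$b(x)\,{\rm sgn}(x)\le-b_0$ for large $|x|$, and put $V(x)=\cosh(b_0g_*x)$.

\begin{lemma}\label{Lerg}
Fix $K$ and a bounded Lipschitz function $h$. Consider functions $k$ with $|k|\le K$ and $\|k\|_*\le K$.
\begin{itemize}
\item[(a)] Uniformly in $k$, $|{\rm Cov}^k(h(X_s),h(X_t))|\le Ce^{-c|t-s|}$.
\item[(b)] The limit $g_\vartheta(y)$ exists and is continuous in $\vartheta$. Uniformly in $\vartheta\ge\alpha$,
$$
|\Ex_\vartheta g(X_t)-g_\vartheta(\vartheta t)|\le Ce^{-ct},\qquad|g_\vartheta(y)-g_\vartheta(y')|\le C|y-y'|^{1/2}.
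$$
\item[(c)] If $\|k_T\|_*\to0$ and the functions $a_T$ are nonrandom with $|a_T|\le K$, then
$T^{-1}\int_0^Ta_T(t)[h(X_t)-\mu(h)]\,\dd t\to0$ in $\Pb^{k_T}$-probability.
\end{itemize}
Parts (a) and (c) also hold for random initial values with $\Ex V(X_0)\le K$.
\end{lemma}

{\bf Proof.} The process $Y_t=X_t-\int_s^tk$ stays within $K$ of $X_t$ and has the drift $b(X_t)$.
By {\bf A}, the drift of $V(Y_t)$ is at most $C-cV(Y_t)$. Hence
\begin{equation}\label{lyap}
\Ex^k[V(X_t)\,|\,X_s=x]\le Ce^{-c(t-s)}V(x)+C_0 .
\end{equation}
Choose $t_0$ with $Ce^{-ct_0}\le1/2$. We use the contraction argument of \cite{HM}. Let $X,X'$ be independent solutions
started at time $s$ from $x,x'$. Let $\tau$ be their meeting time, and put $U=V(X)+V(X')$.

If $U_s\le8C_0$, then $\tau\le s+t_0$ with probability at least some $q>0$ not depending on $s,k,x,x'$.
For $k=0$ this holds because the transition density is positive and continuous, so that the solutions exchange their order
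with probability bounded below. It extends to all $k$, since Girsanov's theorem and the Cauchy--Schwarz inequality give
$\Pb^0(A)^2\le e^{Ct_0}\Pb^k(A)$ for events $A$ determined by the pair on $[s,s+t_0]$.

Put $\delta=q/(4C_0)$. Then
$$
\Ex\big[(1+\delta U_{s+t_0}){\bf 1}_{\{\tau>s+t_0\}}\big]\le
\begin{cases}1-q/2+\delta U_s/2,&U_s\le8C_0,\\ 1+3\delta U_s/4,&U_s>8C_0.\end{cases}
$$
Both bounds are at most $(1-c)(1+\delta U_s)$. Iterating, and joining the paths at time $\tau$, we get
\begin{equation}\label{mix}
\big|\Ex^k[h(X_t)|X_s=x]-\Ex^k[h(X_t)|X_s=x']\big|\le Ce^{-c(t-s)}\,(V(x)+V(x')).
\end{equation}
Together with \eqref{lyap} this gives (a).

Next, consider two solutions with forcings $k,k'$, the same Wiener process and the same value at time $s$. By Gronwall's lemma,
\begin{equation}\label{gr}
\Ex|X_t-X_t'|\le Ce^{C(t-s)}\sup_{s\le r\le t}\Big|\int_s^r(k-k')\Big| .
\end{equation}
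Compare with $k'=0$ on $[t-r,t]$, and use \eqref{mix} and the invariance of $\mu$. For $t\ge r$ this gives
$|\Ex^kh(X_t)-\mu(h)|\le Ce^{-cr}+Ce^{Cr}\|k\|_*$. Together with (a) it proves (c).

By periodicity, $X_{t+n/\vartheta}$ is distributed as the value at time $t$ of a solution started from the law of $X_{n/\vartheta}$.
So \eqref{lyap} and \eqref{mix} give $|\Ex_\vartheta g(X_{t+n/\vartheta})-\Ex_\vartheta g(X_t)|\le Ce^{-ct}$ for all $n$.
This proves the existence of $g_\vartheta$ and the first bound in (b). The second bound follows from
$\Ex_\vartheta|X_t-X_s|\le C|t-s|^{1/2}$ for $|t-s|\le1/\alpha$. Finally, $g_\vartheta(y)$ is a locally uniform limit of
functions of $\vartheta$ which are continuous by \eqref{gr}.

\bigskip
{\bf Approximate orthogonality.} Given integers $J$ and $N$, we call $\theta$ and $\theta'$ \emph{resonant} if
$|j\theta-j'\theta'|<N$ for some $1\le j,j'\le J$. The frequencies resonant with a given one are covered by $J^2$ intervals of length $2N$.

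\begin{lemma}\label{Lorth}
For all $\eta,K>0$ there are integers $J,N$, not depending on $\alpha$, and events $G_T$ with the following properties for large $T$.
We have $\Pb^k(G_T^c)\le e^{-KT}$ whenever $|k|\le K$, and on $G_T$:
\begin{itemize}
\item[(a)] $|\langle S_\theta S_{\theta'}\rangle|\le\eta T$ for all nonresonant $\theta,\theta'\ge\alpha$;
\item[(b)] $|\langle S_{m\omega+\zeta}S_{n\omega}\rangle-\langle\Gamma_{mn}(\zeta\,\cdot)\rangle|\le\eta T$ for all integers
$m,n\ge1$, all $|\zeta|\le N$ and all $\omega\ge(J+1)N$. In particular,
$|\langle S_\theta^2\rangle-v\langle1\rangle|\le\eta T$ for $\theta\ge(J+1)N$.
\end{itemize}
\end{lemma}

{\bf Proof.} It\^o's formula for $\sqrt{1+X_t^2}$ and condition {\bf A} show that $\int_0^T|b(X_t)|\,\dd t$ is at most $CT$ plus a
stochastic integral with a bounded integrand. Hence $\Ex^k\exp\int_0^T|b(X_t)|\,\dd t\le e^{CT}$.

For $\delta\le1$ let $M_i$ be the supremum of $|\int_{i\delta}^t\sigma(X_s)\,\dd W_s|$ over $t\in[i\delta,(i+1)\delta]$.
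Given the past up to time $i\delta$, the probability that $M_i>x\sqrt\delta$ is at most $2e^{-cx^2}$. So the conditional mean of
$e^{\sqrt\delta M_i}$ is at most $e^{C\delta}$. Now
$$
\Omega:=\int_0^T|g(X_t)-g(X_{\delta\lfloor t/\delta\rfloor})|\,\dd t\le C\delta\Big(T+\int_0^T|b(X_t)|\,\dd t+\sum_{i\le T/\delta}M_i\Big).
$$
By the Cauchy--Schwarz inequality, $\Ex^k\exp\{c\,\Omega/\sqrt\delta\}\le e^{CT}$, with $c,C$ independent of $\delta$.
Given $\varepsilon>0$, take $\delta$ so small that $G_T=\{\Omega\le\varepsilon T\}$ has the required probability.
Then, for $N$ large enough, on $G_T$
\begin{equation}\label{rl}
\Big|\int_0^Te^{2\pi ixt}g(X_t)\,\dd t\Big|\le\varepsilon T+\frac{C(T/\delta+1)}{|x|}\le2\varepsilon T\qquad\text{for all }|x|\ge N .
\end{equation}

We choose $J$ first, and $\varepsilon,\delta,N$ afterwards. By \eqref{per}, for $J$ large and $T\ge\max(1,1/\alpha)$, replacing $S$ by its
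Fourier sum of order $J$ changes each of the brackets in (a) and (b) by at most $\eta T/3$.
After this replacement, all frequencies occurring in the product in (a) have modulus at least $N$. The product in (b) becomes
\begin{equation}\label{expand}
\sum_{|j|,|j'|\le J}s_j\bar s_{j'}\,e^{2\pi i[(jm-j'n)\omega+j\zeta]t}.
\end{equation}
The terms with $jm=j'n$ add up to $\Gamma_{mn}(\zeta t)$ for the truncated signal. The other terms have frequencies of modulus at least
$\omega-JN\ge N$. It remains to apply \eqref{rl} with $\varepsilon$ such that $2\varepsilon(\sum_{|j|\le J}|s_j|)^2\le\eta/3$.

\bigskip
{\bf Exponential functionals.} A high frequency signal is at an entropy distance of order $T$ from the zero signal.
Nevertheless, it hardly affects the large deviations of $\langle a\rangle$.

\begin{lemma}\label{Lfk}
For every $\eta>0$ there are $\varepsilon>0$ and $T_0$ such that
$$
\Ex^ke^{-\langle a\rangle}\le\exp\Big\{-\int_0^T\Lambda(a(t))\,\dd t+\eta T\Big\}
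$$
for all $T\ge T_0$, all continuous $a:[0,T]\to[0,v]$ and all bounded $k$ with $\|k\|_*\le\varepsilon$.
\end{lemma}

{\bf Proof.} First let $k=0$. The diffusion is then symmetric in $L^2(\mu)$, and its Dirichlet form is the closure of
$\frac12\int\sigma^2\phi'^2\dd\mu$ on $C_c^\infty$. By the spectral theorem, for constant $a$ the Feynman--Kac semigroup with
potential $ag$ has norm $e^{-t\Lambda(a)}$. The transition density $p_t$ with respect to $\mu$ is continuous and symmetric
\cite[Section 4.11]{IM}, so $\int p_1(x_0,y)^2\mu(\dd y)=p_2(x_0,x_0)<\infty$. Discard the interval $[0,1]$, multiply the norms
for a step function $a$, and approximate uniformly. This gives
\begin{equation}\label{fk0}
\Ex^0e^{-\langle a\rangle}\le C\exp\Big\{-\int_0^T\Lambda(a(t))\,\dd t\Big\}.
\end{equation}

For general $k$ we make an unforced process follow $X$ by means of a small control, and then remove the control by Girsanov's theorem.
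This device comes from the theory of generalized couplings \cite{Ha,BKS}. Let $X$ have the law $\Pb^k$. Put $h(x)=x/(1-x^2)$, and define $Y$ by $Y_0=x_0$ and
$$
\dd Y_t=b(Y_t)\,\dd t+\sigma(Y_t)\,\dd W_t+\varepsilon Bh(U_t)\,\dd t,\qquad
U_t=\frac1\varepsilon\Big(X_t-Y_t-\int_0^tk\Big),
$$
for as long as $|U_t|<1$. Then $|X_t-Y_t|\le2\varepsilon$ and
$$
\dd U_t=[A_t-Bh(U_t)]\,\dd t+A'_t\,\dd W_t ,
$$
where $|A_t|$ and $|A'_t|$ are at most twice the Lipschitz constants of $b$ and $\sigma$ respectively.

The function $\phi(x)=1/(1-x^2)$ satisfies $\phi'=2h\phi$, $\phi''=(2\phi+8h^2)\phi$ and $\phi\le1+|h|$.
So there are $B$ and $C_1$, depending only on the Lipschitz constants, such that the drift of $\phi(U_t)$ is at most $(C_1-h(U_t)^2)\phi(U_t)$. Thus
$$
\phi(U_t)\exp\Big\{\int_0^th(U_s)^2\dd s-C_1t\Big\}
$$
is a positive local supermartingale. It follows that $U$ never reaches $\pm1$, and that
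$\Ex\exp\int_0^Th(U_t)^2\dd t\le e^{C_1T}$.

Put $u_t=\varepsilon Bh(U_t)/\sigma(Y_t)$ and $D=\exp\{-\int_0^Tu\,\dd W-\frac12\int_0^Tu^2\dd t\}$. Fix $n\ge1$, and take
$\varepsilon$ so small that $(2n^2+n)u_t^2\le h(U_t)^2$. Novikov's condition holds, so $Y$ has the law $\Pb^0$ under the
measure with density $D$. By the Cauchy--Schwarz inequality,
$$
\Ex D^{-n}\le\Big(\Ex\exp\Big\{(2n^2+n)\int_0^Tu^2\dd t\Big\}\Big)^{1/2}\le e^{C_1T}.
$$
Let $\Phi(Y)=\exp\{-\int_0^Ta(t)g(Y_t)\,\dd t\}\le1$. Since $g$ is Lipschitz, $\Phi(X)\le e^{C\varepsilon T}\Phi(Y)$. H\"older's inequality now gives
\begin{align*}
\Ex^ke^{-\langle a\rangle}&\le e^{C\varepsilon T}\big(\Ex[D\,\Phi(Y)]\big)^{\frac n{n+1}}\big(\Ex D^{-n}\big)^{\frac1{n+1}}\\
&\le e^{C\varepsilon T+C_1T/(n+1)}\big(\Ex^0e^{-\langle a\rangle}\big)^{\frac n{n+1}} .
\end{align*}
Use \eqref{fk0} and $\Lambda(a(t))\le\Lambda(v)$. Choosing $n$ large and then $\varepsilon$ small proves the lemma.

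\section{Discussion}

{\bf Three examples.} If $\sigma$ is constant, then $\Lambda(a)=a/\sigma^2$ and $R_p^*=R_p$. The thresholds are then exact for every $\alpha>0$.
For a sinusoid, $\Gamma_{mn}=0$ when $m\ne n$, and we recover \eqref{ih}, \eqref{wj} and $R_2=R_0/6$.

For the sawtooth $S(y)=y-1/2$, $0\le y<1$, and coprime $m,n$, we have $|\Gamma_{mn}(x)|\le\Gamma_{mn}(0)=v/(mn)$.
With constant $\sigma$ this gives $\EE_2=R_0/4$ and $R_2=R_0/8$. The mean square risk breaks down here because $\vartheta$ is
confused with $2\vartheta$ or $\vartheta/2$.

If $\sigma$ is not constant, the constant function is not an eigenfunction of the operator associated with \eqref{Lam}. Hence $\Lambda(a)<\mu(g)a$ for $a>0$,
and \eqref{Rp} gives $R_2<R_0/6$ for every signal.

\bigskip
{\bf Choice of the modulation.} In \cite[Section 4]{HK2} it is asked how fast the error can decrease when the signal may be chosen.
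For $\sigma\equiv1$ and power $v$, the answer quoted there is Burnashev's mean square error $e^{-vT/6+o(T)}$ \cite{Bu}.
Let us transmit $\tau\in[0,1]$ by the frequency $\alpha+\tau e^{RT}$, with $\alpha$ large. By Lemmas \ref{Lloc} and \ref{Lup}, the mean square error in $\tau$
is $o(e^{-2RT})$ for every $R<R_2$. An exponential rate is thus available for every diffusion satisfying {\bf A}.
For a sinusoid and $\sigma\equiv1$ we get $2R_2=v/6$. For nonconstant $\sigma$ we do not claim that this is the best of all modulations.

\bigskip
{\bf Open questions.} The critical cases $R=R_0$ and $R=R_p$ are not treated. The threshold of Theorem \ref{T1} is exact for all $\alpha$.
For moments, when $\sigma$ is not constant and $\alpha$ is small, we have only shown that the threshold lies in $[R_p^*,R_p]$.
At low frequencies the signal changes the large deviations of the diffusion, and we expect the exact value to involve
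a periodic parabolic eigenvalue problem. For small $\alpha$ we also leave open when the unweighted MLE reaches $R_0$.

\end{document}
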